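# Regret Guarantees for Frobenius-Bounded Networks of Any Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent data, neural networks whose weight matrices have a bounded product of Frobenius norms can be learned from a number of samples that does not depend on their size. In online learning, the known analysis gives $\sqrt T$ regret only up to a factor exponential in the depth. In this paper, we show that the minimax regret of these networks is $\mathcal O(\sqrt T\log^4T)$, uniformly over depth, width, input dimension and 1-Lipschitz activations. This rate is optimal up to the logarithm.

The proof writes each neuron in weight-normalized form. We sample neurons according to their lengths and describe their directions by perceptron updates, so that the costs of the layers add. We then show that the range of the network is essentially one-dimensional after logarithmically many layers. The argument also covers matrices with spectral norm at most one and squared Frobenius norm at most any fixed $r<2$, and it gives generalization bounds for dependent data.

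## 1 Introduction

Size-independent bounds for deep networks were established by Golowich et al. (2018). They showed that if the product of the Frobenius norms of a ReLU network is bounded, then its Rademacher complexity on $n$ points is $\mathcal O(\sqrt{L/n})$ at depth $L$. They also gave a bound of order $n^{-1/4}$, up to logarithmic factors, that is free of $L$. Their proof removes one layer at a time using the Ledoux–Talagrand contraction inequality.

In online learning, an adversary chooses each input after seeing the past, and the relevant quantity is the sequential Rademacher complexity. Rakhlin et al. (2015a) showed that norm-bounded networks of fixed depth are learnable in this model. However, their contraction inequality loses a factor of order $\log^{3/2}T$ at each use. For Frobenius-bounded ReLU networks it gives regret $\sqrt T\,(C\log T)^{3L/2}$, which is vacuous once $L$ exceeds about $\log T/\log\log T$. To our knowledge, it has remained open whether regret close to $\sqrt T$ is possible with even a polynomial dependence on depth. We show that no dependence is needed.

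Our setting is related to the analysis of weight normalization (WeightNorm) by Cisneros-Velarde et al. (2024). They observe that a layer with $m$ unit-norm rows, scaled by $1/\sqrt m$, has a Jacobian of norm at most one. As a result, their bounds grow only polynomially with depth. The weight matrix of such a layer has *Frobenius* norm one, and this has two further consequences. Independent noise on arbitrarily many neurons has a small effect on the next layer. Moreover, a layer can preserve distances in at most one direction.

Our first contribution (Section 4) turns these consequences into two structural results. The outputs of a network on any input sequence have a short description that can be decoded online, and the range of a deep network has small covering numbers.

Our second contribution (Section 5) is the regret bound. We prove that the sequential fat-shattering dimension at scale $\gamma$ is $\mathcal O(\gamma^{-2}\log^5(2/\gamma))$ at every depth and width. Up to the logarithm, this matches linear predictors.

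Our third contribution (Section 6) is a size-independent generalization bound for data with arbitrary dependence.

## 2 Related work

**Norm-based bounds for independent data.** Frobenius-norm bounds go back to Neyshabur et al. (2015). Golowich et al. (2018) remove the depth by finding a layer of nearly rank one and treating the later layers as a single Lipschitz function. We treat the later layers in the same way, but locate the cut by a different argument, which places it at logarithmic depth. Vardi et al. (2022) and Magen and Shamir (2023) handle non-homogeneous activations, and Shamir (2026) combines Frobenius and spectral constraints. These works do not bound sequential complexities.

**Description length.** The closest technique is the approximate description length of Daniely and Granot (2019, 2024). Their second paper treats two-layer networks on a sample known to the decoder. It estimates each Lipschitz neuron by a randomized telescoping sum and asks about deeper networks. We borrow this device, which is related to multilevel Monte Carlo (Giles, 2008). We combine it with Maurey's sampling argument (Pisier, 1981) and with covers built from mistake bounds (Zhang, 2002). The new step is to use the decoded neurons of one layer as the input features for describing the next.

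**Online learning of networks.** Proposition 15 of Rakhlin et al. (2015a) bounds the regret for $\ell_1$-bounded networks by repeated contraction. Block et al. (2021) obtain contraction without logarithms when the fat-shattering dimension grows as $\gamma^{-p}$ with $p<2$, a condition that excludes dimension-free linear prediction. Doron-Arad et al. (2026) study realizable online regression for ReLU networks, with bounds for deep networks that depend on width and depth.

## 3 Problem setup: online learning with norm-bounded networks

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. A network with $L$ hidden layers of arbitrary finite widths $m_l$ is given by
$$
\alpha^{(0)}(x)=x,\qquad \alpha^{(l)}_j(x)=\phi^{(l)}_j\big(\langle W^{(l)}_j,\alpha^{(l-1)}(x)\rangle\big),\qquad f(x)=\langle v,\alpha^{(L)}(x)\rangle ,
$$
where $W_j^{(l)}$ is row $j$ of $W^{(l)}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letter $C$ denotes constants that depend only on their subscripts.

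**Assumption 1 (Activations).** Each $\phi_j^{(l)}$ is 1-Lipschitz and vanishes at zero. The activations may differ between neurons and are unknown to the learner.

**Assumption 2 (Weights).** For a fixed $r\ge1$, we have $\|v\|\le1$, $\|W^{(l)}\|\le1$ and $\|W^{(l)}\|_F^2\le r$ for every $l$.

Let $\mathcal F_{L,r}$ be the resulting class, and let $\mathcal F_{\infty,r}=\bigcup_L\mathcal F_{L,r}$. The classes increase with $L$, since one can append layers consisting of one identity neuron. For $r=1$ the spectral constraint is redundant.

**Remark 3.1 (Products of Frobenius norms).** Suppose instead that $\|x\|\le c_0$, $\|W^{(l)}\|_F\le M_l$ and $\|v\|\le M_{L+1}$. Put $c_l=c_0M_1\cdots M_l$. Replacing $W^{(l)}$ by $W^{(l)}/M_l$ and $\phi^{(l)}_j$ by $\phi^{(l)}_j(c_l\,\cdot)/c_l$ shows that $f(c_0\,\cdot)/c_{L+1}\in\mathcal F_{L,1}$. Thus $r=1$ covers the class of Golowich et al. (2018). It also covers the WeightNorm networks in the generalization theorem of Cisneros-Velarde et al. (2024). ∎

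**WeightNorm form.** As in Salimans and Kingma (2016), we split each row of layer $l$ into a length $g_j=\|W_j^{(l)}\|$ and a direction $u_j=W_j^{(l)}/g_j$. Define
$$
\psi_j(s)=\phi_j^{(l)}(g_j\operatorname{clip}(s))/g_j,\qquad \Phi_l(h)=\big(g_j\,\psi_j(\langle u_j,h\rangle)\big)_{j\le m_l},
$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$. If $g_j=0$, set $u_j=0$ and $\psi_j=0$. Each $\psi_j$ is 1-Lipschitz, vanishes at zero and is bounded by one. Moreover,
$$
\Phi_l(0)=0,\qquad \|\Phi_l(h)-\Phi_l(h')\|\le\|W^{(l)}(h-h')\|\le\|h-h'\|. \tag{1}
$$
By induction, $\|\alpha^{(l)}\|\le1$ and $\alpha^{(l)}=\Phi_l\circ\alpha^{(l-1)}$ on $\mathcal X$.

**The game.** In round $t\le T$, the adversary reveals $x_t\in\mathcal X$, the learner predicts $\hat y_t\in[-1,1]$, and the adversary reveals $y_t\in[-1,1]$. We denote by $\mathcal V_T(\mathcal F)$ the minimax expected value of
$$
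\sum_{t=1}^T|\hat y_t-y_t|-\inf_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|.
$$

A *tree* of depth $n$ is a sequence $z_t(\epsilon)$, $t\le n$, indexed by $\epsilon\in\{\pm1\}^n$, in which $z_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. The sequential Rademacher complexity of a class $\mathcal G$ is
$$
\mathcal R_T(\mathcal G)=\sup_z\mathbb E_\epsilon\sup_{g\in\mathcal G}\sum_{t=1}^T\epsilon_tg(z_t(\epsilon)).
$$
The class *$\gamma$-shatters* $z$ if there is a real-valued tree $s$ such that, for each $\epsilon$, some $g\in\mathcal G$ satisfies $\epsilon_t(g(z_t(\epsilon))-s_t(\epsilon))\ge\gamma/2$ for all $t$. The largest depth of a $\gamma$-shattered tree is $\operatorname{fat}_\gamma(\mathcal G)$.

We use Proposition 9 of Rakhlin et al. (2015a). It states that every $[-1,1]$-valued class satisfies, for all $a\in(0,1]$,
$$
\mathcal R_T\le\mathcal V_T\le2\mathcal R_T,\qquad
\mathcal R_T\le4aT+12\sqrt T\int_a^1\sqrt{\operatorname{fat}_\beta\,\log(2eT/\beta)}\,d\beta. \tag{2}
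$$

## 4 Characterizing the description length and the range of a network

A *causal decoder* is a deterministic map that receives a binary string and then reads $x_1,\dots,x_n$ in order. Its $t$-th output depends only on the string and on $x_1,\dots,x_t$. The encoder, which writes the string, knows the network and the whole input sequence. The proofs for this section are in Appendices A and B.

**Theorem 4.1 (Causal description of a network).** For all positive integers $n,L,K,q$ there is a causal decoder with the following property. Take any depth-$L$ network satisfying Assumptions 1 and 2, any $A\in\mathbb R^{q\times m_L}$ with $\|A\|_F\le1$, and any $x_1,\dots,x_n\in\mathcal X$. Then there is a random string of expected length at most
$$
Cr(LK+q)\,4^K\log(2n)
$$
for which the outputs $\hat F_t\in\mathbb R^q$ satisfy, for every $t$,
$$
\big(\mathbb E\|\hat F_t-A\alpha^{(L)}(x_t)\|^2\big)^{1/2}\le4r(L+K)\,2^{-K}.
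$$

**Remark 4.1 (Why the width does not appear).** Our estimate of a hidden layer can be far from the true layer in Euclidean norm. Its noise, however, has small variance in every fixed direction. The next layer only sees the sum of these variances over its rows, and the Frobenius norm controls that sum. ∎

**Theorem 4.2 (Range of a deep network).** Let $p>\lfloor r\rfloor$ and $\rho\in(0,1]$. There is a positive integer $L_0\le C_{r,p}\log(2/\rho)$ with the following property. For every network of depth at least $L_0$ satisfying Assumptions 1 and 2, the set $\alpha^{(L_0)}(\mathcal X)$ is a union of at most $C_{r,p}\,\rho^{-p}$ sets of diameter at most $\rho$.

**Remark 4.2 (Why the depth does not appear).** Theorem 4.1 is needed only for the first $L_0$ layers. The remaining layers compute a Lipschitz function on a set with small covering number, and a table of values describes it. For $r<2$ we can take $p=2$, so the table is no more expensive than the first layers. ∎

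## 5 Regret guarantees

The proofs for this section and the next are in Appendix C.

**Theorem 5.1 (Sequential fat-shattering dimension).** Let $\gamma\in(0,1]$.

(a) For all $L$ and $r$,
$$\operatorname{fat}_\gamma(\mathcal F_{L,r})\le C(rL)^3\gamma^{-2}\log^4(2rL/\gamma).$$

(b) If $p\ge2$ and $p>\lfloor r\rfloor$, then
$$\operatorname{fat}_\gamma(\mathcal F_{\infty,r})\le C_{r,p}\,\gamma^{-p}\log^5(2/\gamma).$$

Our main result follows.

**Theorem 5.2 (Minimax regret at any depth and width).** For every $r\in[1,2)$, every $d\ge1$ and every $T\ge1$,
$$
\sqrt{T/2}\ \le\ \mathcal V_T(\mathcal F_{\infty,r})\ \le\ C_r\sqrt T\,\log^4(2T).
$$
For each fixed $r\ge2$, we have $\mathcal V_T(\mathcal F_{\infty,r})\le T^{1-1/\lfloor r\rfloor+o(1)}$ uniformly in $d$. Finally, for all $L$ and $r$,
$$
\mathcal V_T(\mathcal F_{L,r})\le C(rL)^{3/2}\sqrt T\,\log^{7/2}(2rLT).
$$
The same bounds hold for $\mathcal R_T$.

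**Remark 5.1 (Comparison to layerwise contraction).** For $r=1$, Theorem 5.2 replaces the factor $(C\log T)^{3L/2}$ by $\log^4T$. For $r>1$, the product of the Frobenius norms can be $r^{L/2}$. The regret is nevertheless $T^{1/2+o(1)}$ at all depths whenever $r<3$. ∎

**Remark 5.2 (Biases and other losses).** Suppose that a network has arbitrary biases, or activations that do not vanish at zero. Subtract from each neuron its value at $x=0$. The shifted activations satisfy Assumption 1, so $f-f(0)\in\mathcal F_{L,r}$. Hence admitting such networks, subject to $|f(0)|\le1$, adds at most $\sqrt T$ to $\mathcal R_T$. The upper bounds also extend to every convex $\lambda$-Lipschitz loss, whose minimax regret is at most $2\lambda\mathcal R_T$ (Rakhlin et al., 2015a, Theorem 8). ∎

## 6 Generalization guarantees for dependent data

**Theorem 6.1 (Uniform convergence without independence).** Let $r\in[1,2)$. Let $\ell:\mathcal Y\times[-1,1]\to[-1,1]$ be measurable and 1-Lipschitz in its second argument. For any random sequence $(X_t,Y_t)_{t\le T}$ in $\mathcal X\times\mathcal Y$,
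$$
\mathbb E\sup_{f\in\mathcal F_{\infty,r}}\frac1T\sum_{t=1}^T\Big(\mathbb E_{t-1}\,\ell(Y_t,f(X_t))-\ell(Y_t,f(X_t))\Big)\le\frac{C_r\log^4(2T)}{\sqrt T},
$$
where $\mathbb E_{t-1}$ conditions on the first $t-1$ pairs.

**Remark 6.1 (WeightNorm networks).** For i.i.d. data, the left side is the expected uniform generalization gap. The theorem applies to the square loss with labels in $[-1,1]$ after division by four. Compared with the bound of Cisneros-Velarde et al. (2024), it replaces $\sqrt L$ by a logarithmic factor and dispenses with independence. Their bound remains smaller for shallow networks on i.i.d. data. ∎

## 7 Conclusion

Up to logarithmic factors, Frobenius-bounded networks of any size have the same minimax regret as linear predictors. The result is information-theoretic: the learner is improper, and we make no claim about its running time. We have not determined the best power of the logarithm, or whether the exponent $1-1/\lfloor r\rfloor$ is sharp for $r\ge3$.

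## A Causal description of a network

All strings below are self-delimiting, so they can be concatenated.

### A.1 Describing one neuron

**Lemma A.1.** Let $a_1,\dots,a_n$ be vectors of norm at most one, where $a_t$ is available to the decoder in round $t$. Let $w$ be any vector of the same dimension.

(a) For any agreed $\eta>0$, a string of length at most $C(1+\|w\|^2/\eta^2)\log(2n)$ lets the decoder compute $\langle w,a_t\rangle$ to within $\eta$ in every round $t$.

(b) Let $\psi$ be 1-Lipschitz with $\psi(0)=0$ and $\psi=\psi\circ\operatorname{clip}$. For any agreed integer $k\ge1$, a string of length at most $C(1+\|w\|^2)4^k\log(2n)$ lets the decoder compute $\psi(\langle w,a_t\rangle)$ to within $2^{-k}$ in every round $t$.

The decoders do not depend on $w$ or $\psi$.

*Proof.* (a) The encoder starts from $\hat w=0$. In round $t$, while $|\langle w-\hat w,a_t\rangle|>\eta$, it adds $\eta\sigma a_t$ to $\hat w$, where $\sigma$ is the sign of that inner product, and records $(t,\sigma)$. Each update decreases $\|w-\hat w\|^2$ by at least $2\eta^2-\eta^2$. Hence there are at most $\|w\|^2/\eta^2$ records. Each takes $C\log(2n)$ bits, including a continuation flag. In round $t$, the decoder replays the records of that round and outputs $\langle\hat w,a_t\rangle$.

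(b) Apply (a) with $\eta=2^{-k}/3$. Also record the integers $\lfloor\psi(i\eta)/\eta\rfloor$ for $|i|\le1/\eta$. The one at $i=0$ is zero and consecutive ones differ by at most one, so $C/\eta$ bits suffice. The decoder clips its estimate of $\langle w,a_t\rangle$, moves to the nearest grid point, and outputs $\eta$ times the recorded integer. The error is at most $3\eta$. ∎

### A.2 Describing one layer

We may assume $W^{(l)}\ne0$. Otherwise, set one of its entries to one and all activations of that layer to zero, which leaves $\alpha^{(l)}$ unchanged.

For each layer we construct two objects:

- vectors $a^{(l)}_t$ of norm at most one, which the decoder computes in round $t$;
- a random matrix $S_l$, the same for all $t$, which only the encoder needs to know.

The vector $\hat h^{(l)}_t=S_la_t^{(l)}$ is our estimate of $\alpha^{(l)}(x_t)$. We begin with $a_t^{(0)}=x_t$ and $S_0=I$.

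Suppose that layer $l-1$ has been constructed, and condition on all randomness used so far. Let $g_j,u_j,\psi_j$ be the WeightNorm form of layer $l$. For each neuron $j$ and each $k\in\{1,\dots,K\}$, apply Lemma A.1(b) to the vectors $a_t^{(l-1)}$, with $w=S_{l-1}^\top u_j$ and $\psi=\psi_j$. The decoded numbers $y_{j,k}(t)$ satisfy
$$
\big|y_{j,k}(t)-\psi_j(\langle u_j,\hat h_t^{(l-1)}\rangle)\big|\le2^{-k}.
$$
This also holds for $y_{j,0}(t):=0$, which needs no description. Therefore $\Delta_{j,k}=y_{j,k}-y_{j,k-1}$ satisfies $|\Delta_{j,k}(t)|\le3\cdot2^{-k}$.

Put $G=\sum_jg_j^2\in(0,r]$ and $N_k=4^{K-k}$. For $k\le K$ and $i\le N_k$, draw independent indices $J_{k,i}$ with $\mathbb P(J_{k,i}=j)=g_j^2/G$. For each $(k,i)$, the encoder writes the strings of $y_{J_{k,i},k}$ and $y_{J_{k,i},k-1}$. It writes neither the index $J_{k,i}$ nor the length $g_{J_{k,i}}$.

Let $e_j$ be the standard basis vectors. Define coordinate $(k,i)$ of $a_t^{(l)}$ and column $(k,i)$ of $S_l$ to be, respectively,
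$$
\frac{2^{k/2}}{3\sqrt{N_k}}\,\Delta_{J_{k,i},k}(t)
\qquad\text{and}\qquad
\frac{3\cdot2^{-k/2}}{\sqrt{N_k}}\cdot\frac{G}{g_{J_{k,i}}}\,e_{J_{k,i}} .
$$
The decoder can compute $a^{(l)}_t$ in round $t$, and $\|a_t^{(l)}\|^2\le\sum_{k=1}^K2^{-k}\le1$. Furthermore,
$$
\hat h_t^{(l)}=\sum_{k=1}^K\frac1{N_k}\sum_{i=1}^{N_k}\frac{G}{g_{J_{k,i}}}\,\Delta_{J_{k,i},k}(t)\,e_{J_{k,i}}. \tag{3}
$$

**Lemma A.2.** Let $\delta=2^{-K}$, and let $\mathbb E_l$ denote expectation over the indices of layer $l$ given the earlier layers. Put $\mu_t=\mathbb E_l\hat h_t^{(l)}$. For every fixed $w\in\mathbb R^{m_l}$,
$$
\mathbb E_l\|S_l^\top w\|^2\le9r\|w\|^2, \tag{4}
$$
$$
\mathbb E_l\langle w,\hat h_t^{(l)}-\mu_t\rangle^2\le9rK\delta^2\|w\|^2, \tag{5}
$$
$$
\|\mu_t-\Phi_l(\hat h_t^{(l-1)})\|\le\sqrt r\,\delta. \tag{6}
$$

*Proof.* Each sampled index $J$ satisfies
$$
\mathbb E_l\,(Gw_J/g_J)^2=G\sum_{j:\,g_j>0}w_j^2\le r\|w\|^2.
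$$
Summing over the columns of $S_l$ gives (4). The terms of (3) are conditionally independent, so the variance in (5) is at most
$$
\sum_{k=1}^K\frac{9\cdot4^{-k}}{N_k}\,r\|w\|^2=9rK\delta^2\|w\|^2 .
$$
Finally, coordinate $j$ of $\mu_t$ is $g_j\sum_k\Delta_{j,k}(t)=g_jy_{j,K}(t)$. It is within $g_j\delta$ of coordinate $j$ of $\Phi_l(\hat h_t^{(l-1)})$, which gives (6). ∎

### A.3 Finishing the proof of Theorem 4.1

*Length.* The indices of layer $l$ are independent of $S_{l-1}$. Inequality (4), which also holds for $S_0$, therefore gives $\mathbb E\|S_{l-1}^\top u_{J_{k,i}}\|^2\le9r$. By Lemma A.1(b), the expected length for one layer is at most
$$
C\sum_{k=1}^KN_k\,r\,4^k\log(2n)=CrK4^K\log(2n).
$$
For each row $A_i$ of $A$, apply Lemma A.1(a) to the vectors $a_t^{(L)}$ with $w=S_L^\top A_i$ and $\eta=\delta/\sqrt q$. The resulting outputs satisfy $\|\hat F_t-A\hat h_t^{(L)}\|\le\delta$. By (4) and $\|A\|_F\le1$, their total expected length is at most $Crq4^K\log(2n)$. This proves the length bound.

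*Error.* Fix $t$, write $W^{(L+1)}=A$, and set
$$
E_l=\Big(\mathbb E\big\|W^{(l+1)}\big(\hat h_t^{(l)}-\alpha^{(l)}(x_t)\big)\big\|^2\Big)^{1/2},\qquad 0\le l\le L.
$$
Then $E_0=0$. For $l\ge1$, (1) and (6) give
$$
\|\mu_t-\alpha^{(l)}(x_t)\|\le\big\|W^{(l)}\big(\hat h_t^{(l-1)}-\alpha^{(l-1)}(x_t)\big)\big\|+\sqrt r\,\delta .
$$
Split $E_l^2$ into conditional squared bias and conditional variance. For the bias, use $\|W^{(l+1)}\|\le1$ and Minkowski's inequality. For the variance, sum (5) over the rows of $W^{(l+1)}$. We obtain
$$
E_l^2\le(E_{l-1}+\sqrt r\,\delta)^2+9r^2K\delta^2 .
$$
For $b,c\ge0$ we have $(lb+c\sqrt{l-1})^2+c^2\le(lb+c\sqrt l)^2$. Induction therefore yields
$$
E_L\le L\sqrt r\,\delta+3r\sqrt{LK}\,\delta\le3r(L+K)\delta .
$$
Adding the final error $\delta$ completes the proof. ∎

## B Range of a deep network

We prove Theorem 4.2. Bounding dimension through singular values is in the spirit of Douady and Oesterlé (1980). The argument below needs no differentiability.

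Let $k=\lfloor r\rfloor$. Since $p>k$, we can fix an integer $R\ge2$ such that $N_0:=\lceil4R\sqrt k\rceil^k\le R^p$. Put
$$
\lambda=\frac14+\frac{3r}{4(k+1)}<1 .
$$
Choose an integer $s$ with $\lambda^{s/2}\le1/(2R)$, and let $b=s\binom{N_0+1}{2}$.

**Lemma B.1.** Under any $b$ consecutive maps $\Phi_l$, the image of a set of diameter at most $D$ is a union of at most $N_0$ sets of diameter at most $D/R$.

*Proof.* Suppose that $N_0+1$ points of the set have images at pairwise distances greater than $D/(2R)$. By (1), their pairwise distances at the input of each of the $b$ layers lie in $(D/(2R),D]$.

Consider one of these layers, with matrix $W$. Let $\Pi$ project onto its top $k$ right singular vectors, or onto the whole input space if that has dimension less than $k$. The projected points lie in a cube of side $D$ and dimension at most $k$. This cube splits into at most $N_0$ cubes of diameter at most $D/(4R)$. Hence two of the points have a difference $z$ with
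$$
\|\Pi z\|\le D/(4R)\le\|z\|/2.
$$
Every singular value of $W$ beyond the first $k$ has square at most $r/(k+1)$. Since $\|W\|\le1$,
$$
\|Wz\|^2\le\|\Pi z\|^2+\frac r{k+1}\big(\|z\|^2-\|\Pi z\|^2\big)\le\lambda\|z\|^2 .
$$

Thus each layer multiplies the distance of some pair by at most $\sqrt\lambda$, and increases no distance. Over $b$ layers, some pair is contracted at least $s$ times. Its final distance is at most $D/(2R)$, a contradiction.

It follows that a maximal subset of the image with pairwise distances greater than $D/(2R)$ has at most $N_0$ points. The closed balls of radius $D/(2R)$ around these points cover the image. ∎

Start from $\mathcal X$, which has diameter two, and apply the lemma to every piece in each of $J=\lceil\log_R(2/\rho)\rceil$ successive blocks of $b$ layers. At depth $L_0=bJ$ there are at most $R^{pJ}\le(2R/\rho)^p$ pieces, each of diameter at most $2R^{-J}\le\rho$. This proves Theorem 4.2. ∎

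## C Regret and generalization bounds

### C.1 From descriptions to shattering

**Lemma C.1.** Let $\mathcal G$ be a class on any domain, and let $B\ge1$. Suppose that one causal decoder has the following property. For every $g\in\mathcal G$ and every sequence $z_1,\dots,z_n$, some random string of expected length at most $B$ gives outputs with $\mathbb E(\hat g_t-g(z_t))^2\le(\gamma/8)^2$ for all $t$. If $\mathcal G$ $\gamma$-shatters a tree of depth $n$, then $n\le24B$.

*Proof.* Fix a path $\epsilon$ and the function $g$ that realizes it. By Markov's inequality, some string has length at most $3B$ and total squared error at most $3n\gamma^2/64$ along the path. Its error is below $\gamma/2$ in all but at most $3n/16$ rounds. Hence $\operatorname{sign}(\hat g_t-s_t(\epsilon))=\epsilon_t$ in all but at most $n/4$ rounds, where we set $\operatorname{sign}(0)=1$.

Now fix a string and draw $\epsilon$ uniformly. The sign above depends only on $\epsilon_1,\dots,\epsilon_{t-1}$, so the number of disagreements is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality, it is at most $n/4$ with probability at most $e^{-n/8}$.

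There are at most $2^{3B+1}$ strings of length at most $3B$, and every path is served by one of them. Hence $2^{3B+1}e^{-n/8}\ge1$, which gives $n\le24B$. ∎

We also use two elementary facts.

**(F1)** For $\tau\in(0,1]$, let $K$ be the least positive integer with $4r(L+K)2^{-K}\le\tau$. By minimality, $2^K\le8r(L+K)/\tau$, and so $K\le C\log(2rL/\tau)$.

**(F2)** If $Q\ge2$ and $n\le Q\log(2n)$, then $n\le CQ\log Q$.

### C.2 Proof of Theorem 5.1(a)

Suppose that a tree of depth $n$ is $\gamma$-shattered. Apply Theorem 4.1 with $A=v^\top$, $q=1$, and $K$ given by (F1) for $\tau=\gamma/8$. Since $L+K\le2LK$, the expected length is at most $C(rLK)^3\gamma^{-2}\log(2n)$. Lemma C.1 and (F2) give the claim. ∎

### C.3 Proof of Theorem 5.1(b)

In this proof, $\mathcal O(\cdot)$ hides constants depending on $r$ and $p$. Put
$$
\Lambda=\log(2/\gamma),\qquad\kappa=2\sqrt{2r},\qquad\rho=\gamma/(128\kappa).
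$$
Take $L_0=\mathcal O(\Lambda)$ from Theorem 4.2, and let the integer $N=\mathcal O(\gamma^{-p})$ bound its number of pieces.

*Splitting the network.* Let $f\in\mathcal F_{\infty,r}$. By appending identity layers, we may assume that its depth $L$ exceeds $L_0$. Write
$$
f=H\circ\alpha^{(L_0)},\qquad H(h)=\langle v,\Phi_L\circ\dots\circ\Phi_{L_0+1}(h)\rangle ,
$$
and let $W=W^{(L_0+1)}$. By (1),
$$
|H(h)-H(h')|\le\|W(h-h')\|\le\|h-h'\|. \tag{7}
$$
Choose $c_1,\dots,c_N\in\alpha^{(L_0)}(\mathcal X)$, with repetitions if needed, so that every point of this set is within $\rho$ of some $c_i$.

*Reducing the dimension.* We use a random projection (Johnson and Lindenstrauss, 1984). Let $q=\lceil8\log(2N)\rceil=\mathcal O(\Lambda)$, and let $P$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries. For fixed $z$, the chi-square Chernoff bound gives
$$
\mathbb P\big(\|Pz\|<\|z\|/2\big)\le(e^{3/4}/4)^{q/2}\le e^{-q/4}\le\frac1{4N^2}.
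$$
Markov's inequality gives $\mathbb P(\|PW\|_F^2>2r)\le1/2$. By a union bound over the vectors $z=W(c_i-c_j)$, some $P$ avoids all these events. For this $P$, the matrix $A=PW/\sqrt{2r}$ satisfies
$$
\|A\|_F\le1,\qquad|H(c_i)-H(c_j)|\le\kappa\|A(c_i-c_j)\|\quad\text{for all }i,j. \tag{8}
$$

*The string.* The first part is a table of pairs $(\pi_i,\theta_i)$, $i\le N$, with
$$
\|\pi_i-Ac_i\|\le\rho,\qquad|\theta_i-H(c_i)|\le\rho.
$$
All coordinates to be recorded lie in $[-1,1]$. Rounding them to multiples of $\rho/\sqrt q$ gives a table of length $\mathcal O(Nq\log(2q/\rho))=\mathcal O(\gamma^{-p}\Lambda^2)$.

The second part is the string of Theorem 4.1 for the first $L_0$ layers and the matrix $A$, with $K$ given by (F1) for $\tau=\gamma/(32\kappa)$. Then $K=\mathcal O(\Lambda)$ and $4^K=\mathcal O(\Lambda^2\gamma^{-2})$. This part has expected length $\mathcal O(\gamma^{-2}\Lambda^4\log(2n))$.

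*The decoder.* In round $t$ it computes $\hat F_t$, finds the first nearest table point $\pi_j$, and outputs $\theta_j$. Its parameters $L_0,K,N,q,\rho$ do not depend on $f$.

*The error.* Let $h=\alpha^{(L_0)}(x_t)$ and $\xi=\|\hat F_t-Ah\|$, and choose $i$ with $\|h-c_i\|\le\rho$. Then
$$
\|\pi_j-\hat F_t\|\le\|\pi_i-\hat F_t\|\le2\rho+\xi,
$$
and so $\|A(c_i-c_j)\|\le6\rho+2\xi$. By (7) and (8),
$$
|\theta_j-f(x_t)|\le\rho+\kappa(6\rho+2\xi)+\rho\le8\kappa\rho+2\kappa\xi .
$$
Since $(\mathbb E\xi^2)^{1/2}\le\tau$, the root mean square error is at most $\gamma/16+\gamma/16=\gamma/8$.

Since $p\ge2$, Lemma C.1 shows that every $\gamma$-shattered tree has depth $n=\mathcal O(\gamma^{-p}\Lambda^4\log(2n))$. Fact (F2) gives $n=\mathcal O(\gamma^{-p}\Lambda^5)$. ∎

### C.4 Proof of Theorem 5.2

Let $p\ge2$ and $p>\lfloor r\rfloor$. Insert Theorem 5.1(b) into (2) with $a=T^{-1/p}$. Using $\int_a^1\beta^{-p/2}d\beta\le a^{1-p/2}\log(1/a)$, we get
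$$
\mathcal V_T(\mathcal F_{\infty,r})\le2\mathcal R_T(\mathcal F_{\infty,r})\le C_{r,p}\,T^{1-1/p}\log^4(2T).
$$
For $r<2$, take $p=2$. For $r\ge2$, take $p$ arbitrarily close to $\lfloor r\rfloor$. The bound for $\mathcal F_{L,r}$ follows in the same way from Theorem 5.1(a), with $a=T^{-1/2}$.

For the lower bound, the class contains $x\mapsto\pm\langle e_1,x\rangle$. The tree that is constantly $e_1$ gives, by Khintchine's inequality,
$$
\mathcal V_T\ge\mathcal R_T\ge\mathbb E\Big|\sum_{t=1}^T\epsilon_t\Big|\ge\sqrt{T/2}.\qquad∎
$$

### C.5 Proof of Theorem 6.1

Let $\mathcal G=\{(x,y)\mapsto\ell(y,f(x)):f\in\mathcal F_{\infty,r}\}$. A causal decoder for $\mathcal G$ reads $(x_t,y_t)$ in round $t$. It can run the decoder of Section C.3 to obtain an estimate $\hat f_t$ of $f(x_t)$, and then output $\ell(y_t,\operatorname{clip}(\hat f_t))$. This uses the same string and does not increase the error.

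Hence $\mathcal G$ satisfies the bound of Theorem 5.1(b) with $p=2$, and (2) gives $\mathcal R_T(\mathcal G)\le C_r\sqrt T\log^4(2T)$. By Theorem 2 of Rakhlin et al. (2015b), every random sequence $Z_1,\dots,Z_T$ satisfies
$$
\mathbb E\sup_{g\in\mathcal G}\sum_{t=1}^T\big(\mathbb E_{t-1}g(Z_t)-g(Z_t)\big)\le2\mathcal R_T(\mathcal G).
$$
Taking $Z_t=(X_t,Y_t)$ and dividing by $T$ completes the proof. ∎
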